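# Sharp Guarantees for Overcomplete Independent Component Analysis with Arbitrary Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Overcomplete independent component analysis (ICA) seeks the directions of $m$ independent sources from fewer than $m$ linear mixtures. These directions are identifiable whenever they are distinct and the sources are non-Gaussian, but existing finite-sample guarantees also require many moments and a nonzero cumulant of known high order. We study the problem under the identifiability conditions alone. We first prove a quantitative form of the Marcinkiewicz theorem with sharp dependence on the degree. We then show that a minimum distance estimator converges at rate $n^{-1/2}$ for any number of sources, without moment or density assumptions, and under unknown Gaussian noise. Finally, we determine the worst-case sample complexity when the sources are at distance $\Delta$ from the Gaussians: it is $\exp(\exp(\Theta(\sqrt m)))$ for fixed $\Delta$, and $(1/\Delta)^{\Theta(1/\Delta^2)}$ for fixed $m$. For well-conditioned mixing matrices in high dimension, the same analysis gives a polynomial-time algorithm.

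## 1 Introduction

Independent component analysis describes a random vector $X\in\mathbb R^d$ as a linear mixture of independent sources [1]. The model is

$$X=\sum_{j=1}^m a_jS_j+G, \tag{1}$$

where the unit vectors $a_j$ are the columns of the mixing matrix $A$, the variables $S_1,\dots,S_m,G$ are independent, and $G\sim\mathcal N(0,\Sigma)$, possibly with $\Sigma=0$. The task is to estimate $A$ from $n$ copies of $X$, without knowing $\Sigma$ or the laws of the sources. The model is called *overcomplete* when $m>d$, as happens in causal discovery with hidden confounders [2].

Identifiability in this model is classical. If no source is Gaussian and no two columns are parallel, the law of $X$ determines the columns up to order and sign, however large $m$ is [3, 4]. The case of one Gaussian source is treated in [5].

Much less is known about estimation. For $m=d$, rates are available under moment conditions [6, 7], and Anderson et al. [8] give efficient algorithms for heavy-tailed sources. For $m>d$, methods rely on high-order cumulants [9] or on derivatives of the log-characteristic function [10]. Goyal, Vempala and Xiao [11] prove finite-sample guarantees when the tensors $a_j^{\otimes\ell}$ are linearly independent, the sources have many moments, and each source has a cumulant of order between $2\ell+1$ and a given bound that is bounded away from zero. A source can be far from Gaussian and violate these conditions. On the negative side, Anderson et al. [12] prove a singly exponential lower bound in low dimension, and Xiao et al. [13] study the difficulty of estimating the rotation of equally spaced columns. To the best of our knowledge, neither a convergence rate nor the sample complexity is known under non-Gaussianity alone.

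In this paper, we answer both questions. Identifiability rests on the theorem of Marcinkiewicz [14], by which a log-characteristic function can be a polynomial only for a Gaussian law. We first determine how well a polynomial of degree $M$ can approximate the log-characteristic function of a non-Gaussian law. The answer is governed by the quantity $e^{\Theta(\sqrt M)}$. We deduce that a minimum distance estimator converges at rate $n^{-1/2}$ under the classical conditions, and we bound the constant in this rate. We then construct models showing that the bound is sharp in $m$ and in the non-Gaussianity. In particular, the sample complexity is doubly exponential in $\sqrt m$, even without noise and with all moments finite. Finally, we show that $m$ can be replaced by the order $\ell$ above, which gives a polynomial-time algorithm without the cumulant condition of [11].

## 2 Preliminaries and Technical Background

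We assume throughout that $2\le d\le m$ and that $m$ is known. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The characteristic function of a law $\mu$ is $\varphi_\mu$.

**Error.** For two matrices with $m$ unit columns, let

$$\operatorname{err}(A,B)=\min_\pi\max_j\ \sin\angle(a_j,b_{\pi(j)}),$$

where $\pi$ ranges over permutations. The sine of the angle is a metric on lines, so $\operatorname{err}$ satisfies the triangle inequality.

**Non-Gaussianity.** The Lévy distance between distribution functions $F_1,F_2$ is the infimum of the $\epsilon>0$ such that $F_1(x-\epsilon)-\epsilon\le F_2(x)\le F_1(x+\epsilon)+\epsilon$ for all $x$. It is at most the Kolmogorov distance $\sup|F_1-F_2|$. For $\Delta\in(0,1/2]$, we call a law *$\Delta$-non-Gaussian* if its Lévy distance to every Gaussian, including point masses, is at least $\Delta$. The Gaussians form a weakly closed set, so every non-Gaussian law has this property for some $\Delta$.

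**Minimum distance estimator.** We use the maximum mean discrepancy with Gaussian kernel,

$$\mathbf D(\mu,\nu)^2=\mathbb E|\varphi_\mu(U)-\varphi_\nu(U)|^2,\qquad U\sim\mathcal N(0,I_d).$$

Enumerate the models (1) whose columns lie in a fixed countable dense subset of the sphere, whose covariance $\Sigma$ is rational, and whose sources have finitely many rational atoms and rational weights. Their laws $\nu_1,\nu_2,\dots$ are weakly dense among the laws (1), hence also dense for $\mathbf D$. Given the empirical measure $\hat\mu_n$, let $\hat A_n$ be the matrix of the first model in the list whose law $\hat\nu$ satisfies

$$\mathbf D(\hat\mu_n,\hat\nu)\le\inf_i\mathbf D(\hat\mu_n,\nu_i)+n^{-1/2}.\tag{2}$$

This estimator is measurable and requires only $m$. Estimators of this type are known to recover the *law* at rate $n^{-1/2}$ in $\mathbf D$ [15, 16]. The difficulty is to pass from the law to the matrix.

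## 3 Statistical Guarantees for Overcomplete ICA

We state the results in this section. The proofs are in Appendices A to D.

### 3.1 Stability of the Marcinkiewicz theorem

For a continuous function $\psi:[-r,r]\to\mathbb C$, let $E_M(\psi,r)$ be its uniform distance to the complex polynomials of degree at most $M$.

**Theorem 1 (Stability).** *Let $S$ be $\Delta$-non-Gaussian, $M\ge2$ and $0<r\le1$. Suppose that its characteristic function $\varphi$ has no zero on $[-r,r]$, and let $\psi$ be the continuous logarithm of $\varphi$ with $\psi(0)=0$. Then*

$$E_M(\psi,r)\ \ge\ (r\Delta)^{\,e^{C\sqrt M}/\Delta^2}.$$

If $S$ has $N$ finite moments and its cumulants of orders $M+1,\dots,N$ vanish, then $E_M(\psi,r)=o(r^N)$ as $r\to0$. Theorem 1 therefore forces $N\le e^{C\sqrt M}/\Delta^2$. The next result shows that gaps of this length occur.

Let $f$ be the density of the sum of a standard Gaussian variable and an independent difference of two independent Poisson$(1/2)$ variables. Its cumulant generating function is $\kappa(z)=z^2/2+\cosh z-1$.

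**Theorem 2 (Long gaps in the cumulants).** *For every sufficiently large $M$, there is a probability density $f_M$ with $|f_M/f-1|\le4\cdot2^{-M/2}$ whose cumulants agree with those of $f$ up to order $M$ and vanish at all orders from $M+1$ to $\lfloor e^{c\sqrt M}\rfloor$.*

Stability in the Marcinkiewicz theorem was studied by Golinskii [17]. More recent quantitative versions [18, 19, 20] assume that the moment generating function is analytic and has no zeros in a large complex region. Theorem 1 starts from an approximation on a short real interval and needs no moments. We are not aware of an earlier result that identifies the dependence on $M$.

### 3.2 Rate of convergence

Our first two assumptions are the classical identifiability conditions.

**A1.** *There is $\theta>0$ such that $\sin\angle(a_i,a_j)\ge\theta$ for all $i\ne j$.*

**A2.** *Every source is $\Delta$-non-Gaussian.*

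The third is used only to make the constants uniform over a class of models. It allows tails much heavier than those of the Cauchy law.

**A3.** *For some $\alpha\in(0,1]$, $\mathbb E|S_j|^\alpha\le1$ for all $j$. Moreover, $\Sigma\preceq I_d$.*

**Theorem 3 (Linear identifiability and rate).** *Let $\mu$ be the law of a model satisfying A1 and A2. There is $L=L(\mu)<\infty$ such that every model (1) with $m$ arbitrary sources, matrix $B$ and law $\nu$ satisfies*

$$\operatorname{err}(A,B)\le L\,\mathbf D(\mu,\nu).\tag{3}$$

*Suppose that $n$ observations are drawn independently from $\mu$ and that an adversary replaces at most $\eta n$ of them. Then, with probability at least $1-\beta$,*

$$\operatorname{err}(A,\hat A_n)\le L\left(\frac{3+3\sqrt{\log(1/\beta)}}{\sqrt n}+4\eta\right).\tag{4}$$

*If A3 also holds, one can take $L=\theta^{-2m}(1/\Delta)^{e^{C\sqrt m}/(\alpha\Delta)^2}$.*

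The parametric rate thus holds for any number of sources, although their laws are unrestricted and need not themselves be identifiable.

### 3.3 Sample complexity

Fix $\alpha\in(0,1]$, and consider all models satisfying A1 with $\theta=1/(2m)$, A2 and A3. Let $n^\star(d,m,\Delta)$ be the least number of uncorrupted observations with which some estimator achieves error at most $1/(5m)$, with probability at least $2/3$, in each of these models.

**Theorem 4 (Sample complexity).** *There is an absolute constant $\Delta_0>0$ such that, for $m\ge2d$ and $\Delta\le\Delta_0$,*

$$c\left(e^{c\sqrt m}+\frac{\log(1/\Delta)}{\Delta^2}\right)\ \le\ \log n^\star(d,m,\Delta)\ \le\ \frac{e^{C\sqrt m}\log(1/\Delta)}{\alpha^2\Delta^2}.$$

*The lower bound holds for noiseless models whose sources have finite moments of every order.*

Hence $n^\star=\exp(\exp(\Theta(\sqrt m)))$ for fixed $\Delta$, and $n^\star=(1/\Delta)^{\Theta(1/\Delta^2)}$ for fixed $m$. Jointly, $\log\log n^\star=\Theta(\sqrt m+\log(1/\Delta))$.

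The lower bound uses equally spaced columns, the configuration considered in [13]. The second exponential, which is absent from [12], comes from the sources of Theorem 2.

### 3.4 Polynomial time in high dimension

The hard instances place many columns in one plane. When the columns are spread over many dimensions, the problem is much easier.

**A4.** *The $d^\ell\times m$ matrix with columns $a_j^{\otimes\ell}$ has $m$-th singular value at least $s>0$.*

**Theorem 5 (Efficient estimation).** *Assume A2, A3 and A4, with known parameters, and let $\varepsilon\in(0,1)$. From uncorrupted observations, a randomized algorithm achieves error at most $\varepsilon$ with probability at least $2/3$. Its sample size and number of arithmetic operations are at most*

$$(s\varepsilon)^{-C}\,(m/\Delta)^{\,e^{C\sqrt\ell}/(\alpha\Delta)^2}.\tag{5}$$

By Gershgorin's theorem, A4 holds with $s=1/2$ if $|\langle a_i,a_j\rangle|^\ell\le1/(2m)$ for all $i\ne j$. For polynomially many uniformly random columns, this is true with high probability for a constant $\ell$. The algorithm then runs in polynomial time for all fixed $\alpha$ and $\Delta$.

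## 4 Conclusion

We studied overcomplete ICA under the conditions that make it identifiable. We showed that (i) the Marcinkiewicz theorem is stable, with sharp dependence on the degree, (ii) the mixing matrix can always be estimated at rate $n^{-1/2}$, and (iii) the worst-case sample complexity is doubly exponential in $\sqrt m$. The bounds on $\log n^\star$ match in $m$ and in $\Delta$ separately, but we have not determined whether the two contributions add or multiply. We make no claim that the estimator (2) can be computed efficiently.

## References

[1] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[2] P. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning*, 2008.

[3] A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

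[4] J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.

[5] K. Wang, A. Seigal. Identifiability of overcomplete independent component analysis. *Bernoulli*, 2026.

[6] A. Chen, P. Bickel. Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Process.*, 2005.

[7] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[8] J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed independent component analysis. *FOCS*, 2015.

[9] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.

[10] P. Comon, M. Rajih. Blind identification of under-determined mixtures based on the characteristic function. *Signal Processing*, 2006.

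[11] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[12] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[13] W. Xiao, Y. Fang, H. Chen, S. Jia, V. Calhoun, Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

[14] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

[15] F.-X. Briol, A. Barp, A. Duncan, M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

[16] B.-E. Chérief-Abdellatif, P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 2022.

[17] L. Golinskii. Stability estimates in the theorem of J. Marcinkiewicz. *J. Soviet Math.*, 1991.

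[18] M. Michelen, J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

[19] A. Eremenko, A. Fryntov. Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.*, 2021.

[20] T.-C. Dinh, S. Ghosh, H.-S. Tran, M.-H. Tran. Quantitative Marcinkiewicz's theorem and central limit theorems: applications to spin systems and point processes. Preprint, 2021.

[21] B. Sendov. On the theorem and constants of H. Whitney. *Constr. Approx.*, 1987.

[22] P. Nevai, V. Totik. Weighted polynomial inequalities. *Constr. Approx.*, 1986.

[23] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[24] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

## A Preliminaries

We write $\nabla_\tau g(t)=g(t+\tau)-g(t)$ and use the following classical results.

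**Bernstein's growth lemma.** If a polynomial of degree at most $M$ is bounded by $1$ on a segment of half-length $\rho$ centered at $0$, then it is bounded by $(1+2|z|/\rho)^M$ at every $z\in\mathbb C$.

**Bernstein's inequality.** If $g\in L^1(\mathbb R)$ has Fourier transform supported in $[-1,1]$, then $\|g^{(j)}\|_1\le\|g\|_1$ for all $j$.

**Whitney's theorem [21].** For continuous $\psi$ and every $k\ge1$,

$$E_{k-1}(\psi,r)\le C\sup\{|\nabla_\tau^k\psi(t)|:\ \tau>0,\ [t,t+k\tau]\subset[-r,r]\},$$

where $C$ does not depend on $k$.

**Esseen's inequality.** For every $T>0$, the Kolmogorov distance from $\mathcal N(0,1)$ to a law with characteristic function $\varphi$ is at most $C\int_{-T}^T|\varphi(t)-e^{-t^2/2}|\,|t|^{-1}dt+C/T$.

## B Preliminary results

The first lemma moves an approximation from a short interval to a complex disc.

**Lemma 1.** *There is an absolute constant $\varrho_0\in(0,1/2]$ with the following property. Let $k\ge1$ be an integer and $0<\varrho\le\varrho_0$. Let $g$ be entire, with $|g|\le e^k$ on the unit disc. Suppose that the characteristic function of $S$ satisfies $|\varphi(t)-g(it)|\le\varrho^{2k}$ for $|t|\le\varrho$. Then there is $R$ such that $\mathbb P(|S|>R)\le e^{-k}$ and*

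$$F(z)=\mathbb E\big[e^{zS}\mathbf 1_{|S|\le R}\big]\quad\text{satisfies}\quad|F(z)-g(z)|\le e^{-k}\quad\text{for }|z|\le\varrho_0.$$

*Proof.* The constants below do not depend on $\varrho_0$. Let $h_0=\varrho/k$. For $0<h\le h_0$, Cauchy's estimate for $g^{(2k)}$ gives

$$\mathbb E(2-2\cos hS)^k=\sum_{|j|\le k}(-1)^j\binom{2k}{k+j}\varphi(jh)\le4^k\varrho^{2k}+h^{2k}(2k)!\,4^ke^k\le(C\varrho)^{2k}.$$

When $|S|>\pi/h_0$, the average of $2-2\cos hS$ over $h\in(0,h_0)$ is at least $1$. Jensen's inequality therefore gives $\mathbb P(|S|>\pi/h_0)\le(C\varrho)^{2k}$. Put $S_0=S\mathbf 1_{|S|\le\pi/h_0}$. Taking $h=h_0$ and using $2-2\cos x\ge(2x/\pi)^2$ on $[-\pi,\pi]$, we also obtain

$$\mathbb ES_0^{2k}\le(C_0k)^{2k}$$

for an absolute constant $C_0$.

Let $p(y)=\sum_{j<2k}y^j/j!$ and $T(z)=\mathbb Ep(zS_0)$. Let $T_g$ be the Taylor polynomial of $g$ of degree $2k-1$, so that $|g-T_g|\le2e^k|z|^{2k}$ for $|z|\le1/2$. The tail and moment bounds above give $|T(it)-\varphi(t)|\le(C\varrho)^{2k}$ for $|t|\le\varrho$. Hence $|T-T_g|\le(C\varrho)^{2k}$ on $[-i\varrho,i\varrho]$. By the growth lemma,

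$$|T(z)-g(z)|\le(C\varrho_0)^{2k}\qquad(|z|\le\varrho_0).$$

Take $R=10C_0k$ and require $\varrho_0\le1/(10C_0)$. Then $\varrho_0R\le k$ and $R\le\pi/h_0$. For $|z|\le\varrho_0$, we have $|e^{zx}-p(zx)|\le e^k|zx|^{2k}/(2k)!$ if $|x|\le R$, and $|p(zx)|\le e^k(x/R)^{2k}$ if $|x|>R$. Consequently,

$$|F(z)-T(z)|\le(C\varrho_0)^{2k}+(e/100)^k,\qquad\mathbb P(|S|>R)\le(C\varrho_0)^{2k}+100^{-k}.$$

A small enough $\varrho_0$ gives both claims. ∎

**Lemma 2 (Propagation of smallness).** *Let $0<\tau\le a\le H$ and $\Omega=\{|\operatorname{Re}z|\le a,\ |\operatorname{Im}z|\le H\}$. Let $g$ be entire, with $|g|\le1$ within distance $3a$ of $\Omega$. If $|g|\le e^{-x}$, with $x>0$, on a disc of radius $\tau$ centered in $\Omega$, then $|g|\le e^{-\gamma x}$ within distance $a$ of $\Omega$, where $\gamma=e^{-CH/a}/\log(3a/\tau)\le1$.*

*Proof.* Hadamard's three circles theorem with radii $\tau,2a,3a$ extends the bound to the concentric disc of radius $2a$, with $x$ multiplied by $\log(3/2)/\log(3a/\tau)$. Move the center by at most $a$ inside $\Omega$, and apply the theorem with radii $a,2a,3a$. This multiplies the exponent by at least $1/3$. Every point of $\Omega$ is reached in at most $CH/a$ steps. ∎

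The next lemma adapts the reflection argument of [18]; see also [19, 20]. Its last step is Rogosinski's coefficient bound for typically real functions.

**Lemma 3.** *Let $\Lambda$ be analytic near the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le a$ and real on the real axis. Suppose that $|\Lambda'|\le3K$ and $\operatorname{Re}\Lambda(x+iy)\le\Lambda(x)$ on the square. For $0<w\le a/4$, put $\lambda=3\pi Kw^{-1}e^{-\pi a/(4w)}$. Then*

$$\Lambda''(x)\le e^{4|x|/w}(\Lambda''(0)+\lambda)\quad(-a/4\le x\le a/4),\qquad|\Lambda'''(z)|\le\frac Cw(\Lambda''(0)+\lambda)\quad(|z|\le w/2).$$

*Proof.* Write $u=\operatorname{Re}\Lambda$ and fix $0<y\le w$. On the rectangle $|x|\le a$, $0\le t\le y$, consider the harmonic function

$$u(x+i(y-t))-u(x+i(y+t))+6Ky\,\sin\frac{\pi t}{2y}\cdot\frac{\cosh(\pi x/2y)}{\cosh(\pi a/2y)}.$$

It vanishes for $t=0$. It is nonnegative for $t=y$ by hypothesis, and for $x=\pm a$ because $\sin(\pi t/2y)\ge t/y$. It is therefore nonnegative on the rectangle, and so is its $t$-derivative at $t=0$. For $|x|\le a/2$, this gives

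$$\operatorname{Im}\Lambda'(x+iy)\ge-3\pi Ke^{-\pi a/(4y)}\ge-\lambda y,$$

since $y^{-1}e^{-\pi a/(4y)}$ increases on $(0,w]$.

Put $Q(z)=\Lambda'(z)+\lambda z$. For real $|x|\le a/4$, expand $Q(x+z)=\sum q_jz^j$, with real coefficients. The function $\operatorname{Im}Q(x+we^{i\phi})=\sum q_jw^j\sin j\phi$ is nonnegative on $[0,\pi]$. Integrating it against $j\sin\phi\pm\sin j\phi\ge0$ gives $|q_j|\le jq_1w^{1-j}$ for $j\ge1$.

The case $j=2$ reads $|Q''(x)|\le4Q'(x)/w$, and Grönwall's inequality gives the first claim. Summing the series for $Q''$ centered at $x=0$ gives the second. ∎

**Lemma 4.** *Let $Z\in\mathbb R^d$ have independent coordinates with a density $g$ whose Fourier transform is supported in $[-1,1]$. Let $V,V'$ be independent of $Z$ and have the same moments of total degree less than $N$. Then*

$$\operatorname{TV}(V+Z,V'+Z)\le\max\big(\mathbb E\|V\|_1^N,\ \mathbb E\|V'\|_1^N\big)/N!.$$

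*Proof.* Expand $g^{\otimes d}(\cdot-v)$ in $v$ to degree $N-1$. By Bernstein's inequality, the remainder has $L^1$ norm at most $\|v\|_1^N/N!$. The polynomial parts have the same expectation under $V$ and $V'$. ∎

## C Postponed proofs

### C.1 Proof of Theorem 1

Set $a=\varrho_0/8$, $H=\sqrt M$ and $\tau=a(H+2)^{-M}$. Let $\Omega$ and $\gamma$ be as in Lemma 2, so that $\gamma\ge e^{-C\sqrt M}$. Put

$$K=e^{C_1\sqrt M}/\Delta^2,\qquad k=\lceil100K/\gamma^2\rceil,$$

where $C_1$ is a large absolute constant. The constant in the theorem is chosen after $C_1$. We suppose that $\delta=E_M(\psi,r)$ is smaller than the stated bound and derive a contradiction.

**Step 1: normalization.** Since $\psi(-t)=\overline{\psi(t)}$, symmetrizing a best approximant and subtracting its value at $0$ gives a real polynomial $P$ of degree at most $M$ with $P(0)=0$ and $|\psi(t)-P(it)|\le2\delta$ on $[-r,r]$. After translating $S$, we may assume $P'(0)=0$. Write $N(\rho)=\max_{|z|\le\rho}|P(z)|$.

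Comparison with point masses gives $\mathbb P(|S-x|>\Delta/2)\ge\Delta$ for every $x$. For an independent copy $S'$, it follows that

$$\frac1r\int_0^r(1-|\varphi(t)|^2)\,dt=\mathbb E\Big[1-\frac{\sin r(S-S')}{r(S-S')}\Big]\ge cr^2\Delta^3.$$

As $|\operatorname{Re}\psi|\ge(1-|\varphi|^2)/2$ and $\delta$ is small, we get $N(r)\ge cr^2\Delta^3$.

Choose $\rho$ with $N(\rho)=K$. If $\rho\ge r$, the Schwarz lemma gives $N(r)\le(r/\rho)^2K$. In all cases,

$$\varrho:=\min(\varrho_0,r/\rho)\ge cr\Delta^{3/2}K^{-1/2}.$$

If the constant in the theorem is large enough, then $4\delta\le\varrho^{2k}$.

Replace $S$ by $\rho S$ and $P(z)$ by $P(\rho z)$. The Kolmogorov distance from $S$ to the Gaussians is unchanged, and is at least $\Delta$. We now have $N(1)=K$ and $|\varphi(t)-e^{P(it)}|\le\varrho^{2k}$ for $|t|\le\varrho$. Lemma 1 provides $R$ and $F$ with

$$|F-e^P|\le e^{-k}\quad(|z|\le8a),\qquad|F(x+iy)|\le F(x)\quad(x,y\in\mathbb R).\tag{6}$$

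**Step 2: $\log F$ follows $P$ on the long rectangle $\Omega$.** We have no useful bound on $e^P$ in $\Omega$, so we work with the entire function

$$h=F'-P'F.$$

By (6), $|F|\le e^K+1$ on the whole strip $|\operatorname{Re}z|\le8a$. Within distance $3a$ of $\Omega$, Cauchy's estimate gives $|P'|\le N(H+2)\le K(H+2)^M\le e^{2K}$. Hence $|F|,|h|\le e^{4K}$ there.

On $|z|\le a$, the identity $h=(F-e^P)'-P'(F-e^P)$ gives $|h|\le e^{4K-k}$. By Lemma 2,

$$|h|\le e^{4K-\gamma k}\le e^{-96K/\gamma}\quad\text{within distance $a$ of }\Omega.$$

Suppose that $|F(z_0)|\le e^{-50K/\gamma}$ for some $z_0\in\Omega$. On the disc of radius $\tau$ about $z_0$, the values of $P$ differ by at most $K$, and

$$F(z)=e^{P(z)-P(z_0)}F(z_0)+\int_{z_0}^ze^{P(z)-P(\zeta)}h(\zeta)\,d\zeta.$$

Thus $|F|\le e^{4K-50K/\gamma}$ on this disc. Lemma 2 then gives $F(0)\le e^{-46K}$, which contradicts $F(0)\ge1-e^{-k}$.

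It follows that $F$ has no zero on $\Omega$ and that $|h/F|\le e^{-46K}$ there. The branch $\Lambda=\log F$ that is real on the real axis satisfies $\Lambda'-P'=h/F$. Integrating from $0$, we obtain

$$|\Lambda'-P'|\le1,\qquad|\Lambda-P|\le1\qquad\text{on }\Omega.\tag{7}$$

**Step 3: $\Lambda$ is large near the origin.** Let $b=a/16$ and $V=\max(0,\max_{-b\le x\le b}\Lambda(x))$. By (6) and (7), the harmonic function $v=V+2-\operatorname{Re}P$ is positive for $|\operatorname{Re}z|\le b$, $|\operatorname{Im}z|\le H$. Harnack's gradient estimate gives

$$|P'(it)|=|\operatorname{grad}v(it)|\le(2/b)\,v(it)\qquad(|t|\le H/2).$$

Since $v(0)=V+2$, we get $v(it)\le(V+2)e^{2|t|/b}$. Integrating $P'$ then gives $|P(it)|\le(V+2)e^{H/b}$ for $|t|\le H/2$. By the growth lemma,

$$K=N(1)\le(V+2)\,e^{H/b}(1+4/H)^M\le B\,(V+2),\qquad B=e^{(4+1/b)\sqrt M}.\tag{8}$$

The choice $H=\sqrt M$ balances the two exponential factors.

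**Step 4: Gaussian approximation.** Let $\bar S$ have the law of $S$ given $|S|\le R$. Its variance is $\sigma^2=\Lambda''(0)$. By (7) and Cauchy's estimate, $|\Lambda'|\le3K$ on the square of Lemma 3. We also have $\Lambda(0)\le0$ and $|\Lambda'(0)|\le1$. Lemma 3 and (8) therefore give

$$K\le B\big(3+e^{a/(4w)}(\sigma^2+\lambda)\big).$$

Here $e^{a/(4w)}\lambda=3\pi Kw^{-1}e^{-(\pi-1)a/(4w)}$. Choose $w=c/\sqrt M$, with $c$ small and independent of $C_1$, so that $Be^{a/(4w)}\lambda\le K/4$. For large $C_1$ we also have $3B\le K/4$. Hence $Be^{a/(4w)}\sigma^2\ge K/2$, which implies

$$\lambda\le\sigma^2,\qquad\sigma^2w^2\ge Ke^{-C\sqrt M},$$

with $C$ independent of $C_1$.

By Lemma 3, the standardized version of $\bar S$ has characteristic function $e^{-t^2/2+\xi(t)}$, where $|\xi(t)|\le C|t|^3/(\sigma w)$ for $|t|\le\sigma w/2$. For $|t|\le T=c\sigma w$, this differs from $e^{-t^2/2}$ by at most $C|t|^3e^{-t^2/4}/(\sigma w)$. By Esseen's inequality, the Kolmogorov distance from $S$ to a Gaussian is at most

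$$e^{-k}+\frac C{\sigma w}\le\frac{e^{C\sqrt M}}{\sqrt K}.$$

For large $C_1$ this is less than $\Delta$, a contradiction. ∎

### C.2 Proof of Theorem 2

Let $K=\lfloor e^{c\sqrt M}\rfloor$, with $c$ small, and let $\mathcal P$ be the space of polynomials of degree at most $K$. We show that deleting the cumulants above order $M$ is a small perturbation of the functional $p\mapsto\int pf$ on $\mathcal P$. The main estimate is in the spirit of weighted Markov–Bernstein inequalities [22].

**Step 1: regularity of $f$.** The difference of the two Poisson variables has probabilities $\pi_j$ comparable to $2^{-|j|}/|j|!$. Hence $\pi_{j+l}/\pi_j\le C(2+2|j|)^{|l|}$.

Let $j$ be an integer nearest to $x$. Then $f'(x)/f(x)$ is the mean of $j+l-x$ under weights proportional to $\pi_{j+l}e^{-(j+l-x)^2/2}$. Relative to the weight of $l=0$, the weight of $l$ is at most $Ce^{-l^2/4}$ once $|l|\ge C\log(2+|x|)$. Therefore

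$$|(\log f)'(x)|\le C\log(2+|x|).$$

Also $f(x)\le Ce^{-|x|}$, because $\sum_j\pi_je^{|j|}<\infty$.

**Step 2: an equivalent norm.** Put

$$w(x)=(C_2(1+|x|))^{-K-2},\qquad W=\max(f,w),\qquad\|p\|=\int|p|W.$$

Expansion in Legendre polynomials gives $\sup_{[-1,1]}|p|\le(K+1)^2\int_{-1}^1|p|$ on $\mathcal P$. By the growth lemma, $|p(x)|\le C(K+1)^2(1+2|x|)^K\int|p|f$. For a large absolute constant $C_2\ge e$, it follows that

$$\int|p|f\le\|p\|\le2\int|p|f\qquad(p\in\mathcal P).\tag{9}$$

For large $K$, the set $\{f\ge w\}$ lies in $[-K^2,K^2]$, where $|(\log f)'|\le C\log K$. On $\{f<w\}$ we have $f<e^{-K}$, which forces $|x|\ge cK/\log K$. There $|(\log w)'|\le C\log K$. Thus $\log W$ is $C\log K$-Lipschitz. Moreover, $w\le W\le K^{CK}w$. Together these give

$$\log\frac{W(x)}{W(x+t)}\le\begin{cases}C|t|\log K,&|t|\le K,\\ CK\log|t|,&|t|>K.\end{cases}\tag{10}$$

**Step 3: complex translations.** For a non-real $\zeta$ with $|\zeta|=2$, let $\Pi(t)=|\operatorname{Im}\zeta|/(\pi|t-\zeta|^2)$ be the Poisson kernel. Every nonzero polynomial satisfies

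$$\log|p(x+\zeta)|\le\int\Pi(t)\log|p(x+t)|\,dt,$$

as one checks on its linear factors. Since $\Pi$ is a probability density and $\Pi(t)\le C/t^2$ for $|t|\ge4$, the integral of (10) against $\Pi$ is at most $C\log^2K$. Jensen's inequality gives

$$|p(x+\zeta)|\,W(x)\le e^{C\log^2K}\int\Pi(t)\,|p(x+t)|\,W(x+t)\,dt.$$

Integrating in $x$, we obtain $\|p(\cdot+\zeta)\|\le e^{C\log^2K}\|p\|$. Cauchy's formula on the circle $|\zeta|=2$ now yields

$$\|p^{(j)}\|/j!\le2^{-j}e^{C\log^2K}\|p\|.\tag{11}$$

**Step 4: deleting the cumulants.** Let $T(z)$ be the sum of $z^j/j!$ over even $j>M$. Then $\kappa-T$ is the Taylor polynomial of $\kappa$ of order $M$. Let $\partial$ denote differentiation on $\mathcal P$. By (11), the operator $T(\partial)$ has norm at most $2^{-M}e^{C\log^2K}\le2^{-M/2}$, provided $c$ is small.

Define $\mathcal L(p)=\int(e^{-T(\partial)}p)\,f$. By (9),

$$\Big|\mathcal L(p)-\int pf\Big|\le4\cdot2^{-M/2}\int|p|f\qquad(p\in\mathcal P).$$

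The Hahn–Banach theorem in the real space $L^1(f\,dx)$ provides $h$ with $|h|\le4\cdot2^{-M/2}$ and $\mathcal L(p)=\int p\,(1+h)f$ on $\mathcal P$. Since $\mathcal L(1)=1$, the function $f_M=(1+h)f$ is a probability density.

For $j\le K$, Leibniz's rule shows that $\mathcal L(x^j)$ is the $j$-th derivative of $e^{-T}e^{\kappa}$ at $0$. The cumulants of $f_M$ up to order $K$ are therefore the derivatives of $\kappa-T$ at $0$. ∎

### C.3 Proof of Theorem 3

We use a quantitative version of the classical elimination by finite differences [3]. Put $k=2m-1\ge3$. Choose $r\in(0,1]$ such that the log-characteristic function $\psi_j$ of each source is defined on $[-r,r]$ and bounded there by $2^{-k}$. Let

$$I_j=\sup_{0<\tau\le r/(4k)}\int_{-r/4}^{r/4}|\nabla_\tau^k\psi_j(t)|\,dt.$$

Theorem 1, Whitney's theorem on $[-r/8,r/8]$ and continuity show that $I_j>0$.

**Step 1: isolating one source.** Fix $j$. List the columns of $B$ and the other columns of $A$ as $c_1,\dots,c_k$, and put $s_i=\sin\angle(a_j,c_i)$. We claim that

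$$I_j\prod_{i=1}^ks_i\le\Gamma\,\mathbf D(\mu,\nu),\qquad\Gamma=e^{\|\Sigma\|/2}(Cm/r)^m.\tag{12}$$

We may assume that every $s_i$ is positive. Given $0<\tau\le r/(4k)$, let $n_i=\lceil1/s_i\rceil$ and $\tau_i=\tau/n_i$. There is $v_i\perp c_i$ with $\langle a_j,v_i\rangle=\tau_i$ and $\|v_i\|\le\tau$. For $\|u\|\le3r/4$ and $\omega\in\{0,1\}^k$, set

$$u_\omega=u+\sum_i\omega_iv_i,\qquad e_\omega=\frac{\varphi_\nu(u_\omega)}{\varphi_\mu(u_\omega)}-1,\qquad\xi=\nabla_{\tau_1}\cdots\nabla_{\tau_k}\psi_j(\langle a_j,u\rangle).$$

We have $\|u_\omega\|\le r$, $|\varphi_\mu(u_\omega)|\ge e^{-1-\|\Sigma\|/2}$ and $|\xi|\le1$. We next show that

$$|\xi|\le2\sum_\omega|e_\omega|.\tag{13}$$

This is immediate if the sum exceeds $1/2$. Otherwise no $\varphi_\nu(u_\omega)$ vanishes, and for each of the two laws we can form the product of the values $\varphi(u_\omega)$ raised to the powers $(-1)^{k-|\omega|}$. The factor of a source with column $c_i$ cancels, since it is invariant under translation by $v_i$. The Gaussian factor cancels because $k\ge3$. The product is therefore $1$ for $\nu$ and $e^\xi$ for $\mu$. Hence

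$$\xi+\sum_\omega(-1)^{k-|\omega|}\log(1+e_\omega)\in2\pi i\mathbb Z.$$

This number has modulus at most $2$, so it is zero, and (13) follows.

Integrate (13) over $u=ta_j+u'$, where $|t|\le r/2$, $u'\perp a_j$ and $\|u'\|\le r/4$. The set of such $u'$ has volume at least $(r/(2\sqrt d))^{d-1}$. The integral of $|\varphi_\mu-\varphi_\nu|$ over the unit ball is at most $C^d\,\mathbf D(\mu,\nu)$. Since $d\le m$,

$$\int_{-r/2}^{r/2}|\nabla_{\tau_1}\cdots\nabla_{\tau_k}\psi_j(t)|\,dt\le e^{\|\Sigma\|/2}(Cm/r)^m\,\mathbf D(\mu,\nu).$$

By telescoping, $\nabla_\tau^k\psi_j$ is a sum of $\prod_in_i\le2^k/\prod_is_i$ translates of this mixed difference, each by at most $r/4$. This proves (12).

**Step 2: matching the columns.** Put $x=\Gamma\,\mathbf D(\mu,\nu)/(\theta^{m-1}\min_jI_j)$. By A1 and (12),

$$\prod_{i=1}^m\sin\angle(a_j,b_i)\le x\qquad\text{for every }j.$$

If $x<(\theta/2)^m$, each $a_j$ has a column $b_{\pi(j)}$ with $\sin\angle(a_j,b_{\pi(j)})<\theta/2$. By A1 the map $\pi$ is injective, hence a permutation, and all the other factors in the product are at least $\theta/2$. Thus $\operatorname{err}(A,B)\le(2/\theta)^mx$. The same bound is trivial when $x\ge(\theta/2)^m$. This proves (3) with

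$$L=2^m\theta^{-2m}\,\Gamma/\min_jI_j.$$

**Step 3: the rate.** For uncorrupted data, $\mathbb E\,\mathbf D(\hat\mu_n,\mu)^2\le1/n$. Replacing one observation changes $\mathbf D(\hat\mu_n,\mu)$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\beta$ the corrupted sample satisfies

$$\mathbf D(\hat\mu_n,\mu)\le\frac{1+\sqrt{2\log(1/\beta)}}{\sqrt n}+2\eta.$$

By (2) and density, $\mathbf D(\hat\nu,\mu)\le2\mathbf D(\hat\mu_n,\mu)+n^{-1/2}$. Together with (3), this gives (4).

**Step 4: the uniform constant.** Under A3, the characteristic function of each source is $\alpha$-Hölder with constant $2$. We can take $r=2^{-(k+2)/\alpha}$, and $\psi_j$ is then $\alpha$-Hölder with constant $4$ on $[-r,r]$.

Let $\delta=(r\Delta/8)^{e^{C\sqrt m}/\Delta^2}$. By Theorem 1 and Whitney's theorem, $|\nabla_\tau^k\psi_j(t_0)|\ge c\delta$ for some $\tau\le r/(4k)$ and $|t_0|\le r/8$. At least half of this value persists for $|t-t_0|\le\min(r/8,(c\delta2^{-k-3})^{1/\alpha})$. Hence

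$$\log(1/I_j)\le e^{C\sqrt m}(\alpha\Delta)^{-2}\log(1/\Delta).$$

The same bound holds for $\log(2^m\Gamma)\le Cm^2/\alpha$, which gives the stated value of $L$. ∎

### C.4 Proof of Theorem 4

The upper bound follows from (4) with $n=\lceil Cm^2L^2\rceil$.

For the lower bound, we construct pairs of models in the class whose matrices satisfy $\operatorname{err}(A,A')\ge1/(2m)$. An estimator with error at most $1/(5m)$ distinguishes the two models. Their laws $\mu,\mu'$ must therefore satisfy

$$n^\star\operatorname{TV}(\mu,\mu')\ge1/3.\tag{14}$$

**The configuration.** Let $g$ be the normalized square of a nonzero real Schwartz function with Fourier transform supported in $[-1/2,1/2]$. This density satisfies the hypothesis of Lemma 4, is non-Gaussian, and has finite moments of every order. Both models have a source with density $g$ along each of the $d$ coordinate axes.

Let $2\le q\le m-d$. In the first coordinate plane, the first model has columns at the angles $\pi(4l+1)/(4q)$, and the second at the angles $\pi(4l+3)/(4q)$, for $0\le l<q$. These columns carry independent copies of a source $S$. Denote their total contributions by $V$ and $V'$.

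Any two of the directions used so far have sine distance at least $1/(2m)$. If $q<m-d$, we add the same further sources, with density $g$, to both models. They can be placed one at a time in the plane while preserving this separation, since each existing direction excludes an arc of length at most $\pi/(2m)$. Adding them cannot increase the total variation distance.

In both constructions below, $\mathbb E|S|\le C$. Dividing all sources by one absolute constant therefore ensures A3. It reduces their non-Gaussianity by at most a constant factor.

**Dependence on $m$.** Take $q=m-d\ge m/2$ and $M=2q-2$, with $m$ large. Let $S$ have the density $f_M$ of Theorem 2, and put $K=\lfloor e^{c\sqrt M}\rfloor$. As $f_M\to f$ in total variation, $S$ is $c$-non-Gaussian.

The $j$-th cumulant of $\langle u,V\rangle$ is the $j$-th cumulant of $S$ multiplied by $\sum_l\langle a_l,u\rangle^j$, where the sum runs over the $q$ equally spaced columns. For $j\le K$, the first factor vanishes unless $j$ is even and $j\le2q-2$. For such $j$, the sum $\sum_{l<q}\cos^j(x-\pi l/q)$ does not depend on $x$, as its Fourier expansion shows. Hence $V$ and $V'$ have the same moments up to degree $K$.

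Since $f_M\le2f$ and $f$ has all exponential moments,

$$\mathbb E\|V\|_1^K/K!\le e^{-K}\,\mathbb E\exp(e\|V\|_1)\le C^qe^{-K},$$

and likewise for $V'$. Lemma 4 and (14) give $\log n^\star\ge K-Cm\ge e^{c\sqrt m}$, after decreasing $c$, for all $m$ above an absolute constant.

**Dependence on $\Delta$.** Take $q=2$. As in [23], let $S$ follow the Gauss–Hermite quadrature law with $k$ nodes. Its moments agree with those of $\mathcal N(0,1)$ up to order $2k-1$, and $\mathbb ES^{2k}=(2k-1)!!-k!$. The two columns are orthonormal in both models, so $V$ and $V'$ have the same moments of degree less than $2k$. Lemma 4 gives

$$\operatorname{TV}(\mu,\mu')\le C^k(2k-1)!!/(2k)!\le C^k/k!.$$

It remains to bound the non-Gaussianity of $S$. The nodes are the zeros of a solution of $y''+(k+1/2-x^2/4)y=0$. By Sturm comparison, they are at least $\pi/\sqrt{k+1/2}$ apart. For large $k$, the interval $[0,1]$ thus contains a subinterval of length $k^{-1/2}$ without nodes.

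Suppose that a Gaussian is at Lévy distance $\epsilon\le k^{-1/2}/4$ from $S$. Since $S$ converges weakly to $\mathcal N(0,1)$ as $k\to\infty$, this Gaussian has density at least $c$ on $[0,1]$ for large $k$. The subinterval without nodes then gives $c(k^{-1/2}-2\epsilon)\le2\epsilon$. Hence $S$ is $c/\sqrt k$-non-Gaussian.

We may therefore take $k=\lfloor c/\Delta^2\rfloor$, and (14) gives $\log n^\star\ge c\Delta^{-2}\log(1/\Delta)$ for $\Delta\le\Delta_0$. This also covers the bounded values of $m$ left out above. ∎

## D Computational Aspects

We prove Theorem 5. Following [11], the algorithm decomposes a derivative tensor of the log-characteristic function. Since that function need not be differentiable here, we smooth it first. Theorem 1 then guarantees that every source appears in the tensor.

**Tensor decomposition.** We use the robust form of Jennrich's algorithm [24]. Let $T=\sum_{j=1}^mx_j\otimes y_j\otimes z_j$ be a real tensor. Suppose that $Q\ge2$ bounds its dimensions, the norms of the matrices $(x_j)$ and $(y_j)$ and of their left inverses, the numbers $\|z_j\|^{\pm1}$, and $1/\sin\angle(z_i,z_j)$ for $i\ne j$. Given $T$ up to entrywise error $(\epsilon/Q)^C$, the algorithm returns all rank-one terms within $\epsilon$, in time $(Q/\epsilon)^C$, with probability at least $0.9$.

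**Smoothing.** Call a quantity *moderate* if it is bounded by (5) for some absolute constant $C$. Put $k=2\ell+1$ and $r=(16m)^{-1/\alpha}$. For $\|u\|\le r$, A3 gives $|\varphi_\mu(u)-1|\le1/4$, and

$$\psi(u):=\log\varphi_\mu(u)=\sum_j\psi_j(\langle a_j,u\rangle)-\tfrac12u^\top\Sigma u.$$

On $[-r,r]$, each $\psi_j$ is bounded by $1$ and is $\alpha$-Hölder with constant $4$. Let $r'=r/(2\sqrt d)$, and let $\delta$ be the lower bound on $E_{k-1}(\psi_j,r')$ from Theorem 1. Define $h$ by

$$(k+1)h\sqrt d=\min\big(r/2,(\delta/8)^{1/\alpha}\big).$$

The quantities $1/\delta$, $d^k$ and $h^{-k-1}$ are moderate.

Let $V$ be the sum of $k+1$ independent uniform vectors on $[-h,h]^d$. For arguments of norm at most $r/2$, put $\Psi(x)=\mathbb E\psi(x+V)$ and $\Psi_j(t)=\mathbb E\psi_j(t+\langle a_j,V\rangle)$. Then $|\Psi_j-\psi_j|\le\delta/2$.

The derivative of a uniform average is a difference quotient, and $a_j$ has a coordinate of size at least $d^{-1/2}$. Hence $|\Psi_j^{(i)}|\le(\sqrt d/h)^i$ for $i\le k+1$. Since $k\ge3$, the derivative tensor of order $k$ is

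$$\mathrm D^k\Psi(x)=\sum_j\Psi_j^{(k)}(\langle a_j,x\rangle)\,a_j^{\otimes k}.$$

**Making every source visible.** We have $\sup_{|t|\le r'}|\Psi_j^{(k)}(t)|\ge\delta/2$. Otherwise the Taylor polynomial of $\Psi_j$ of degree $k-1$ would approximate $\psi_j$ on $[-r',r']$ with error less than $\delta$.

Place a grid of mesh $\delta(h/\sqrt d)^{k+1}/4$ on the segment $[-r/2,r/2]$ of each coordinate axis. The grid has moderate size, and for each $j$ it contains a point $x$ with $|\Psi_j^{(k)}(\langle a_j,x\rangle)|\ge\delta/4$.

Combine the real and imaginary parts of the tensors $\mathrm D^k\Psi(x)$ over the grid, with independent standard Gaussian coefficients. The result is

$$T=\sum_j\lambda_j\,a_j^{\otimes k},$$

where each $\lambda_j$ is a centered Gaussian whose standard deviation is moderate and at least $\delta/4$. With probability at least $0.95$, all the coefficients and all the numbers $|\lambda_j|^{\pm1}$ are moderate.

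**Estimation and recovery.** Each entry of $\mathrm D^k\Psi(x)$ is a signed combination, with total weight $h^{-k}$, of $2^k$ expectations $\mathbb E\psi(x+V')$. Here $V'$ is obtained from $V$ by replacing $k$ of its scalar uniform summands with $\pm h$.

Estimate each expectation with $n$ independent draws of $V'$. In place of $\varphi_\mu$, use the empirical characteristic function projected onto the disc $|z-1|\le1/4$. The mean absolute error of each entry is then at most $Ch^{-k}n^{-1/2}$. By Markov's inequality, a moderate $n$ gives $T$ to any prescribed inverse-moderate accuracy, with probability at least $0.95$.

Finally, view $T$ as $\sum_ja_j^{\otimes\ell}\otimes a_j^{\otimes\ell}\otimes\lambda_ja_j$. Assumption A4 bounds the left inverses by $1/s$. It also gives $\sin\angle(a_i,a_j)\ge s/\ell$, because $\sqrt2s\le\|a_i^{\otimes\ell}-(\pm a_j)^{\otimes\ell}\|\le\ell\|a_i\mp a_j\|$. The decomposition algorithm therefore applies with a moderate $Q$, and returns each $\lambda_ja_j^{\otimes k}$ within $c\varepsilon|\lambda_j|$. The leading singular vector of its flattening along the last mode determines the line of $a_j$ within $\varepsilon$. The total failure probability is at most $0.2$, and every step has moderate cost. ∎
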